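# Density estimation in ultra high dimensional exponential families: total failure under subquadratic variance, and an exception

Claude

*Autonomous unpublished manuscript*

**Abstract:** DasGupta and Lahiri showed that the $L_1$ error of the maximum likelihood estimate of an $N_p(\theta,I)$ density tends to 2, its largest possible value, when $p/n\to\infty$. We determine how much can be gained by changing both the estimate and the exponential family.

Section 2 treats every full regular $p$-parameter family whose variance grows less than quadratically in its mean. This class includes the normal mean model, independent Poisson counts, and all log-linear models on finite sample spaces. For any density estimate, the worst case expected Hellinger affinity with the truth is at most $4(n/p)^{1/4}$. For $p\ge 2n$, the minimax $L_1$ risk is at least $2-300\sqrt{n/p}\,\log^2(p/n)$. Section 3 shows that the multinomial attains the first bound up to a constant, and the second up to the logarithmic factor.

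Section 4 shows that quadratic growth cannot be allowed. In a sequence of regular families with quadratic variance, ordinary maximum likelihood has $L_1$ risk at most $9/n$ at every parameter value, for all $p\ge n$.

*Keywords and phrases:* density estimation, $L_1$ error, ultra high dimensions, exponential family, conjugate prior, minimax lower bound.

## 1. Introduction

A model with many more parameters than observations is not expected to be estimable accurately. One might still hope for an estimate that shares some fixed fraction of its mass with the true density. Since

$$\int|\hat f-f|\,d\mu=2-2\int\min(\hat f,f)\,d\mu ,$$

this amounts to keeping the $L_1$ error away from 2.

DasGupta and Lahiri (2012) found that maximum likelihood cannot do even this for the $N_p(\theta,I)$ density. Its error tends to 0 if $p=o(n)$, to $4\Phi(c/2)-2$ if $p=c^2n$, and to 2 if $p/n\to\infty$. They recovered consistency by James–Stein shrinkage when $\|\theta\|$ is small, and suggested that some of their results should extend to other models.

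The purpose of this article is to find how far the third case can be improved when nothing is assumed about $\theta$. We allow all density estimates, because plug-in estimates need not be the best ones (see Kubokawa, Marchand, and Strawderman (2014)). We also allow all regular exponential families that satisfy a qualitative growth condition on the variance. The error still tends to 2. Over this class, the largest overlap that can be guaranteed is of order $\sqrt{n/p}$, up to logarithms, and it is achieved in the multinomial family. Without the growth condition, there need be no critical dimension at all.

Earlier work mostly concerns the order of the risk. Minimum distance estimates have risk $O(\sqrt{p/n})$ in every $p$-parameter exponential family (Devroye and Lugosi (2001), Chapter 8). Matching lower bounds are known for particular models. See Han, Jiao, and Weissman (2015) for the multinomial, and Devroye, Mehrabian, and Reddad (2020) for normal and Ising graphical models. When $p\gg n$, a bound of the form $c\min(1,\sqrt{p/n})$ leaves open whether most of the mass can be located. To reach the value 2, one needs distributions that are nearly mutually singular and yet cannot be identified from the sample. In the normal mean model these come from an explicit distance formula, which a general family does not have.

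We obtain them from a conjugate prior whose center is chosen uniformly in the mean space. The main step, Lemma 1, is a change of variables that subtracts a fraction of an observation from the prior. Its Jacobian depends on the family only through $p$, and this makes the bounds universal.

Several ingredients are borrowed. The averaged prior is a Bergman density of the type used in convex geometry by Nazarov (2012). Our use of one dimensional log-concave marginals is in the spirit of Bubeck and Eldan (2019). The number $n/(n+k)$ in Lemma 3(a) is familiar as an eigenvalue of conjugate Gibbs samplers (Diaconis, Khare, and Saloff-Coste (2008)), and we claim no novelty for that part. Lemma 3(b) uses the iteration of Gromov and Milman (1983).

## 2. Families with subquadratic variance

Let $\mu$ be a $\sigma$-finite measure on an arbitrary sample space, and let $T$ be a statistic with values in $\mathcal R^p$. Put

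$$\kappa(\theta)=\log\int e^{\theta'T}d\mu,\qquad \Theta=\{\theta:\kappa(\theta)<\infty\},\qquad f_\theta=e^{\theta'T-\kappa(\theta)} .$$

Write $m(\theta)=\nabla\kappa(\theta)$ and $V(\theta)=\nabla^2\kappa(\theta)$ for the mean and covariance of $T$. We use two conditions.

**(A.1)** $\Theta$ is nonempty and open, and $T$ is not concentrated on a hyperplane.

**(A.2)** For every $\epsilon>0$ there is $C_\epsilon<\infty$ such that $\sqrt{\operatorname{tr}V(\theta)}\le\epsilon\|m(\theta)\|+C_\epsilon$ for all $\theta\in\Theta$.

The constants $C_\epsilon$ may depend on the family and on $p$ in any way. They do not enter our bounds.

Under (A.1), $m$ is a diffeomorphism of $\Theta$ onto $M$, the interior of the convex support of $T$. The convex conjugate $\kappa^*$ has gradient $\theta$ and Hessian $V(\theta)^{-1}$ at $m(\theta)$; see Barndorff-Nielsen (1978). Translating $T$, we take $0\in M$.

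The data $\mathbf X=(X_1,\dots,X_n)$ are iid from $f_\theta$. An estimate $\hat f$ is any probability density with respect to $\mu$ that depends measurably on $\mathbf X$. Let $\rho_n=\int|\hat f-f_\theta|\,d\mu$ and $\operatorname{Aff}(f,g)=\int\sqrt{fg}\,d\mu$. Define

$$R_n=\inf_{\hat f}\sup_{\theta\in\Theta}E_\theta\,\rho_n,\qquad A_n=\sup_{\hat f}\inf_{\theta\in\Theta}E_\theta\operatorname{Aff}(\hat f,f_\theta).$$

By the Cauchy–Schwarz inequality and $\min(f,g)\le\sqrt{fg}$,

$$\operatorname{Aff}(f,g)^2\le 2\int\min(f,g)\,d\mu\le2\operatorname{Aff}(f,g).$$

Consequently

$$A_n^2\le 2-R_n\le 2A_n. \tag{2.1}$$

### 2.1. Preview of the results

(a) Under (A.1) and (A.2), $A_n\le4(n/p)^{1/4}$ for all $n$ and $p$ (Theorem 2.1). Thus $R_n\to2$ whenever $p/n\to\infty$.

(b) Passing from affinity to $L_1$ error through (2.1) loses a square root. A separate argument recovers it, apart from logarithms (Theorem 2.2).

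(c) Neither exponent can be improved over this class (Example 1).

(d) Both theorems are false if (A.2) is required only for some $\epsilon$ (Theorem 4.1).

### 2.2. Three lemmas

Conditions (A.1) and (A.2) are in force for the rest of this section. For $k>0$ and $y\in\mathcal R^p$, let

$$J(k,y)=\int_\Theta e^{k(y'\theta-\kappa(\theta))}d\theta,\qquad \pi_{k,y}(\theta)=\frac{e^{k(y'\theta-\kappa(\theta))}}{J(k,y)} .$$

The integral is finite if and only if $y\in M$ (Diaconis and Ylvisaker (1979), Theorem 1). For other $y$ we set $\pi_{k,y}=0$.

Fix $k\ge1$, and put $H=p/k$ and $M_r=\{y\in M:\|y\|\le r\}$. Consider the following random variables:

- $Y$ is uniform on $M_r$.
- Given $Y$, the parameters $\theta$ and $\eta$ are independent with density $\pi_{k,Y}$.
- Given $(Y,\theta,\eta)$, the observations $X_0,X_1,\dots,X_n$ are iid from $f_\theta$.

Let $\mathcal G=\sigma(Y,\theta,X_0)$ and

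$$L=\log\frac{f_\theta(X_0)}{f_\eta(X_0)} .$$

The first two lemmas show that $L$ is rarely close to zero when $H$ is large. The third limits what $\mathbf X$ can reveal about $\theta$.

**Lemma 1.** *Given $\gamma>0$, one can choose $r$ and an event $\Omega\in\mathcal G$ with $P(\Omega^c)\le\gamma$ such that*

$$E\left[\frac{1_\Omega}{E(e^{tL}\mid\mathcal G)}\right]\le(1+\gamma)e^{-tH},\qquad 0\le t\le k/2 .$$

*Proof.* Define $\delta$ by $(1+\delta)^p=1+\gamma$, and let $\Omega=\{\|T(X_0)-Y\|\le\delta r\}$. For given $x$ and $y$, put

$$\tilde y=\frac{ky-tT(x)}{k-t}=y+\frac t{k-t}\,(y-T(x)).$$

Integrating out $\eta$ gives

$$E(e^{tL}\mid y,\theta,x)=f_\theta(x)^t\,\frac{J(k-t,\tilde y)}{J(k,y)} .$$

Therefore

$$\frac{\pi_{k,y}(\theta)}{E(e^{tL}\mid y,\theta,x)}=\pi_{k-t,\tilde y}(\theta),$$

both sides being zero if $\tilde y\notin M$.

On $\Omega$ we have $\|\tilde y\|\le(1+\delta)r$. Hold $\theta$ and $x$ fixed and change variables from $y$ to $\tilde y$, for which $dy=(1-t/k)^p\,d\tilde y$. With $|\cdot|$ denoting volume, the expectation in the lemma is at most

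$$\frac{(1-t/k)^p}{|M_r|}\int_\Theta\int f_\theta(x)\int_{M_{(1+\delta)r}}\pi_{k-t,z}(\theta)\,dz\,\mu(dx)\,d\theta=\Big(1-\frac tk\Big)^p\,\frac{|M_{(1+\delta)r}|}{|M_r|}.$$

Since $M$ is convex and contains 0, $M_{(1+\delta)r}\subset(1+\delta)M_r$. This proves the inequality for every $r$.

It remains to show that $P(\Omega^c)\to0$ as $r\to\infty$. This is immediate if $T$ is bounded. In general, let

$$D(y,\theta)=\kappa^*(y)-y'\theta+\kappa(\theta).$$

For $y\in M$ this is convex in $\theta$ with minimum zero, and $\pi_{k,y}\propto e^{-kD}$. Halving distances from the minimizer shows that $\int e^{-kD/2}d\theta\le2^p\int e^{-kD}d\theta$. Thus $Ee^{kD(Y,\theta)/2}\le2^p$ for every $r$, and $D(Y,\theta)=O_P(1)$.

Also, $D(y,\theta)$ is the remainder in the first order Taylor expansion of $\kappa^*(y)$ about $m(\theta)$. The smallest eigenvalue of $V^{-1}$ is at least $1/\operatorname{tr}V$, so (A.2) gives

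$$\|Y-m(\theta)\|\le\sqrt{2D(Y,\theta)}\;\big\{\epsilon\,(r+\|Y-m(\theta)\|)+C_\epsilon\big\}.$$

As $\epsilon$ is arbitrary, $\|Y-m(\theta)\|=o_P(r)$. Then $\operatorname{tr}V(\theta)=o_P(r^2)$ by (A.2), and Chebyshev's inequality given $\theta$ yields $\|T(X_0)-m(\theta)\|=o_P(r)$. Hence $P(\Omega^c)\to0$. □

Let $\xi$ be an independent standard exponential variable, and put $S=L+\xi/k$. This addition makes the conditional law log-concave.

**Lemma 2.** *Given $\mathcal G$, the variable $S$ has a continuous log-concave density $g$. With $r$ and $\Omega$ as in Lemma 1, for all real $z$ and all $\beta>0$,*

$$P\Big(\Omega\cap\Big\{\sup_{s\le z}g(s)>\beta\Big\}\Big)\le2(1+\gamma)\,e^{-\beta(H-z)/2}.$$

*Proof.* Put $a=\kappa(\eta)+\xi/k$. Given $\mathcal G$, the pair $(\eta,a)$ has density proportional to $e^{k(Y'\eta-a)}$ on the convex set $\{a\ge\kappa(\eta)\}$. The variable

$$S=\log f_\theta(X_0)-\eta'T(X_0)+a$$

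is an affine function of this pair. Marginals of log-concave densities are log-concave (Prékopa (1973)), so $S$ has a log-concave density. It is given by

$$g(s)=E\big(ke^{-k(s-L)}1_{\{L\le s\}}\mid\mathcal G\big)\le k .$$

This is continuous, because $L$ is strictly convex in $\eta$ and so has no atoms.

Suppose $g(s)>\beta$ for some $s\le z$. Then $\beta<k$. A log-concave density has a nondecreasing hazard rate, so the hazard rate of $S$ exceeds $\beta$ to the right of $s$. Hence $P(S>z+w\mid\mathcal G)\le e^{-\beta w}$ for $w\ge0$, and

$$E(e^{\beta L/2}\mid\mathcal G)\le E(e^{\beta S/2}\mid\mathcal G)\le2e^{\beta z/2}.$$

Now apply Markov's inequality and Lemma 1 with $t=\beta/2$. □

**Lemma 3.** *Fix $y\in M$. Let $\theta$ have density $\pi=\pi_{k,y}$, and let $\mathbf X$ be a sample of size $n$ from $f_\theta$.*

*(a) For $\varphi\in L_2(\pi)$,*

$$\operatorname{Var}E(\varphi(\theta)\mid\mathbf X)\le\frac n{n+k}\operatorname{Var}\varphi(\theta).$$

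*(b) For a Borel set $B\subset\Theta$ and an integer $j\ge1$,*

$$E\big[P(\theta\in B\mid\mathbf X)-8\pi(B)-2e^{-j}\big]_+\le6j^2\,\frac nk\,\pi(B).$$

*Proof.* We use the inequality of Brascamp and Lieb (1976); see also Bobkov and Ledoux (2000). If $e^{-W}$ is a probability density on an open convex set, with $W$ smooth and $\nabla^2W$ positive definite, then

$$\operatorname{Var}h\le E[\nabla h'(\nabla^2W)^{-1}\nabla h]$$

for every bounded locally Lipschitz $h$. For $\pi$ this reads

$$\operatorname{Var}_\pi h\le E_\pi\mathcal E(h),\qquad \mathcal E(h)=\nabla h'(kV)^{-1}\nabla h. \tag{2.2}$$

Let $\psi=\psi(\mathbf X)$ be bounded, and put $h(\theta)=E_\theta\psi$. Then $\nabla h=\operatorname{Cov}_\theta(\psi,\sum_{i=1}^n T(X_i))$, and the Cramér–Rao inequality gives

$$\mathcal E(h)\le\frac nk\operatorname{Var}_\theta\psi. \tag{2.3}$$

For (a), combine these to get $\operatorname{Var}h\le\frac nk(\operatorname{Var}\psi-\operatorname{Var}h)$, that is, $\operatorname{Var}h\le\frac n{n+k}\operatorname{Var}\psi$. This extends to square integrable $\psi$ by truncation. For $\psi=E(\varphi\mid\mathbf X)$,

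$$\operatorname{Var}\psi=\operatorname{Cov}(\varphi,h)\le\Big(\frac n{n+k}\operatorname{Var}\varphi\,\operatorname{Var}\psi\Big)^{1/2},$$

which proves (a).

For (b), put $c=8\pi(B)+2e^{-j}$, and let $\psi$ be the indicator of $\{P(\theta\in B\mid\mathbf X)>c\}$. The quantity to be bounded is $\int_Bh\,d\pi-c\,E_\pi h$. There is nothing to prove if $h\equiv0$. Otherwise $h>0$ everywhere, and $w=\sqrt h$ satisfies $\mathcal E(w)\le n/(4k)$ by (2.3).

Let $w_0$ be a median of $w$, so that $w_0^2\le2E_\pi h$. Put $F(u)=E_\pi(w-u)_+^2$ and $d=\sqrt{en/(2k)}$. For $u\ge w_0$, the function $(w-u)_+$ vanishes with probability at least $1/2$, so its second moment is at most twice its variance. By (2.2),

$$F(u)\le\frac n{2k}\,\pi(w>u)\le\frac n{2kd^2}F(u-d)=e^{-1}F(u-d).$$

Thus $F(w_0+jd)\le e^{-j}F(w_0)\le e^{-j}E_\pi h$. Finally, integrate the pointwise bound

$$h\le4w_0^2+4j^2d^2+2(w-w_0-jd)_+^2$$

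over $B$. This gives $\int_Bh\,d\pi\le c\,E_\pi h+2ej^2(n/k)\pi(B)$, and $2e<6$. □

### 2.3. The theorems

**Theorem 2.1 (The Best Attainable Affinity).** *Suppose (A.1) and (A.2) hold. For all $n,p\ge1$ and every real $k\ge1$,*

$$A_n^2\le\frac{n+64k^2/p}{n+k}. \tag{2.4}$$

*In particular,*

$$A_n\le4\,(n/p)^{1/4}. \tag{2.5}$$

*Proof.* We first show that two draws from the prior have small affinity. Since $\theta$ and $\eta$ are exchangeable and $Ee^{-\xi/(2k)}\ge2/3$,

$$E\operatorname{Aff}(f_\theta,f_\eta)\le2E\big[e^{-L/2}1_{\{L\ge0\}}\big]\le3E\big[e^{-S/2}1_{\{S\ge0\}}\big].$$

Integrating Lemma 2 over $\beta$ gives $E[1_\Omega\, g(z)]\le8(1+\gamma)/H$ for $0\le z\le H/2$. Therefore

$$E\operatorname{Aff}(f_\theta,f_\eta)\le3\Big\{\gamma+\frac{16(1+\gamma)}H+e^{-H/4}\Big\}\le\frac{64}H$$

if $\gamma$ is small enough, because $e^{-H/4}\le2/H$. So there is a $y\in M$ such that, for $\pi=\pi_{k,y}$,

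$$\bar a:=\int\Big(E_\pi\sqrt{f_\theta(x)}\Big)^2\mu(dx)\le\frac{64k}p .$$

Use this prior, and note that $\int\operatorname{Var}_\pi\sqrt{f_\theta(x)}\,\mu(dx)=1-\bar a$. For any estimate, the Cauchy–Schwarz inequality and Lemma 3(a), applied for each $x$, give

$$\big\{E\operatorname{Aff}(\hat f,f_\theta)\big\}^2\le\int E\Big[\Big\{E\big(\sqrt{f_\theta(x)}\mid\mathbf X\big)\Big\}^2\Big]\mu(dx)\le\bar a+\frac n{n+k}(1-\bar a).$$

The right side equals $(n+k\bar a)/(n+k)$, which proves (2.4).

If $np\ge64$, take $k=\sqrt{np}/8$ to get $A_n^2\le2n/k=16\sqrt{n/p}$. If $np<64$, the right side of (2.5) exceeds 1. □

The next theorem gives the correct exponent for the $L_1$ error itself.

**Theorem 2.2 (The Best Attainable $L_1$ Error).** *Suppose (A.1) and (A.2) hold, and $p\ge2n$. Then*

$$R_n\ge2-300\,\sqrt{\frac np}\;\log^2\frac pn .$$

*Proof.* Take $k=\sqrt{np}$, so that $H=\sqrt{p/n}=k/n$. The bound is trivial if $H<9$, so assume $H\ge9$. Put

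$$\ell=\log H,\qquad j=\lceil\ell\rceil,\qquad\gamma=\frac1H,\qquad\delta=\frac{64\ell^2}H,\qquad c=8\delta+2e^{-j}.$$

Then $1\le\ell\le H/4$. Choose $r$ as in Lemma 1.

For $s>0$, let $u_{x,s}$ and $\alpha_{x,s}$ be the probabilities of the event $\{f_\theta(x)>s\}$ given $Y$ and given $(Y,\mathbf X)$, respectively. For any estimate,

$$E\big[\min(\hat f(x),f_\theta(x))\mid Y,\mathbf X\big]=\int_0^{\hat f(x)}\alpha_{x,s}\,ds\le c\hat f(x)+\int_0^\infty(\alpha_{x,s}-c)_+\,ds .$$

By Lemma 3(b), $E[(\alpha_{x,s}-c)_+\mid Y]\le6j^2u_{x,s}/H$ if $u_{x,s}\le\delta$. In all cases this conditional expectation is at most $u_{x,s}$. Since $\iint u_{x,s}\,ds\,\mu(dx)=1$,

$$E\int\min(\hat f,f_\theta)\,d\mu\le c+\frac{6j^2}H+Q, \tag{2.6}$$

where

$$Q=E\iint u_{x,s}1_{\{u_{x,s}>\delta\}}\,ds\,\mu(dx).$$

To bound $Q$, let $U$ be an independent uniform variable on $(0,1)$. Given $Y$, the pair $(X_0,Uf_\theta(X_0))$ has density $u_{x,s}$. The value of $u$ at this pair is $P(L<-\log U\mid\mathcal G,U)$. Separating the event $\{U<1/H\}$,

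$$Q\le\frac1H+P\big\{P(L<\ell\mid\mathcal G)>\delta\big\}.$$

Since $Ee^{-L}=1$, we have $P(L\le-2\ell)\le H^{-2}$. Hence, outside an event of probability at most $1/H$,

$$P(L\le-2\ell\mid\mathcal G)\le1/H\le\delta/2 .$$

Suppose this holds and also $P(L<\ell\mid\mathcal G)>\delta$. Because $P(\xi/k\le\ell)\ge1/2$, it follows that $P(|S|<2\ell\mid\mathcal G)>\delta/4$. So for some $s\le2\ell$,

$$g(s)>\frac\delta{16\ell}=\frac{4\ell}H .$$

By Lemma 2 with $z=2\ell\le H/2$, this has probability at most $\gamma+4e^{-\ell}=5/H$. Altogether, $Q\le7/H$.

Using $j\le2\ell$, the right side of (2.6) is at most

$$\frac{512\ell^2+2+24\ell^2+7}H\le\frac{545\,\ell^2}H .$$

Multiply by 2 and substitute $\ell=\frac12\log(p/n)$ to finish the proof. □

**Corollary 2.3 (Three Regimes).** *Consider any sequence of families satisfying (A.1) and (A.2), with dimensions $p=p_n\to\infty$.*

*(a) (Slow growth). If $p=o(n)$, then $R_n\to0$.*

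*(b) (At least proportional growth). If $\liminf p/n>0$, then $\liminf R_n>0$.*

*(c) (Ultra high dimensions). If $p/n\to\infty$, then for every sequence of estimates there are parameters $\theta_n$ under which $\rho_n\to2$ in probability.*

*Proof.* Part (a) is the known bound $R_n\le C\sqrt{(p+1)/n}$, with $C$ absolute (Devroye and Lugosi (2001), Chapter 8). For (b), take $k=p/128$ in (2.4) once $p\ge128$. Then (2.1) gives

$$R_n\ge2(1-A_n)\ge1-A_n^2\ge\frac p{256n+2p}.$$

Part (c) follows from either theorem, since $\rho_n\le2$. □

**Remarks.** The constants have not been optimized. For moderate $p/n$, the bound $R_n\ge2-8(n/p)^{1/4}$ from Theorem 2.1 is the stronger one. We do not know whether the logarithmic factor in Theorem 2.2 can be removed.

## 3. Examples

**Example 1 (The Multinomial Attains Both Exponents).** Take $N=p+1$ cells with probabilities $q_i$ and observed counts $Z_i$, and suppose $n\le N$. Consider the shrinkage estimate

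$$\hat q_i=\frac12\Big(\frac{Z_i}n+\frac1N\Big).$$

By Hölder's inequality,

$$E\sqrt{Z_i}\ge\frac{(EZ_i)^{3/2}}{(EZ_i^2)^{1/2}}\ge\frac{nq_i}{\sqrt{1+nq_i}} .$$

Hence

$$E\sqrt{\hat q_iq_i}\ge\frac{q_i}{\sqrt2}\max\left\{\sqrt{\frac{nq_i}{1+nq_i}},\ \frac1{\sqrt{Nq_i}}\right\}\ge\frac{q_i}2\Big(\frac nN\Big)^{1/4}.$$

The last step uses the first entry of the maximum if $q_i>(nN)^{-1/2}$, and the second otherwise. Summing over $i$ and using (2.1),

$$A_n\ge\frac12\Big(\frac n{p+1}\Big)^{1/4},\qquad R_n\le2-\frac14\sqrt{\frac n{p+1}} .$$

Thus, for $p\ge n$, no family satisfying (A.1) and (A.2) has a guaranteed affinity more than a constant times that of the multinomial. For $p\ge2n$, the same holds for the overlap up to the factor $\log^2(p/n)$.

**Example 2 (Bounded Sufficient Statistics).** If $\mu$ is finite and $T$ is bounded and not concentrated on a hyperplane, both conditions hold. This covers every log-linear model on a finite set, with arbitrary base weights and structural zeros. It also covers exponential random graph models and log-polynomial densities on compact sets. For the Ising model with external fields on a given graph, $p$ is the number of vertices plus the number of edges. Devroye, Mehrabian, and Reddad (2020) bound its risk below by a positive constant when $p\ge n$. Our theorems show that the risk tends to 2 as $p/n\to\infty$, uniformly over graphs.

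*Discussion.* These bounds also limit what thresholding or penalization can achieve. Suppose $\theta$ is known to have at most $s$ nonzero coordinates, where $s\le p$. The restricted model contains a full $s$-parameter family with a bounded statistic. So every regularized estimate has worst case error tending to 2 if $s/n\to\infty$, even when the nonzero coordinates are identified in advance.

**Example 3 (Normal Means and Poisson Counts).** For $N_p(\theta,I)$, we have $\operatorname{tr}V=p$. For $p$ independent Poisson counts, $\operatorname{tr}V=\sum_i m_i\le\sqrt p\,\|m\|$. More generally, let one observation be a table of independent Poisson counts with means $e^{\theta'a_i}$, where the vectors $a_i$ span $\mathcal R^p$ and have first coordinate 1. Then $\operatorname{tr}V\le m_1\max_i\|a_i\|^2$. Both conditions hold in all three cases.

## 4. Quadratic variance

Condition (A.2) was used only to control $P(\Omega^c)$ in Lemma 1, so it might appear to be technical. We now show that it is essential, using the gamma–Gaussian family from the classification of Casalis (1996).

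Let $p\ge2$, and let $\nu>0$ be known. An observation is a pair $(G,W)\in(0,\infty)\times\mathcal R^{p-1}$ with

$$G\sim\text{Gamma}(\text{shape }\nu,\ \text{rate }\lambda),\qquad W\mid G\sim N_{p-1}(Gb,\,GI).$$

This is a full exponential family with $T=(G,W)$, $\theta=(-\lambda-\|b\|^2/2,\ b)$ and $\kappa=-\nu\log\lambda$. Its natural parameter space $\{\lambda>0\}$ is open, so (A.1) holds. The mean is $m=(\nu/\lambda)(1,b)$, and

$$\operatorname{tr}V=\frac{\|m\|^2}\nu+(p-1)m_1 .$$

Thus the inequality in (A.2) holds for each $\epsilon>\nu^{-1/2}$, but not for all $\epsilon>0$.

**Theorem 4.1 (Maximum Likelihood without Sparsity).** *In this family, the maximum likelihood plug-in estimate satisfies, for all $n\ge1$,*

$$\sup_{\theta\in\Theta}E_\theta\,\rho_n\le\frac4n+2\nu\,(4+\log p).$$

*In particular:*

*(a) If $\nu\log p\to0$, it is uniformly consistent as $n\to\infty$, however fast $p$ grows.*

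*(b) If $\nu=p^{-2}$, its risk is at most $9/n$ for all $n\le p$.*

*Proof.* Put $\Sigma=\sum_{i=1}^nG_i$. The estimates are $\hat\lambda=n\nu/\Sigma$ and $\hat b=\sum_i W_i/\Sigma$. By the triangle inequality, $\rho_n\le\rho^{(1)}+\rho^{(2)}$. Here $\rho^{(1)}$ is the $L_1$ distance between the two gamma marginals. The term $\rho^{(2)}$ is the distance between the two conditional normal laws, averaged over an independent draw $G_0$ from the true gamma law.

If $\lambda_1\le\lambda_2$, the gamma density with rate $\lambda_1$ is at least $(\lambda_1/\lambda_2)^\nu$ times the one with rate $\lambda_2$. Hence

$$\rho^{(1)}\le2\nu|\log Z|,\qquad Z=\lambda/\hat\lambda .$$

The variable $Z$ is gamma with mean 1 and shape $a=n\nu$. We have $|\log Z|\le2Z-\log Z$, and a standard digamma inequality gives

$$-E\log Z=\log a-\frac{\Gamma'(a)}{\Gamma(a)}\le\frac1a .$$

Therefore

$$E\rho^{(1)}\le4\nu+\frac2n. \tag{4.1}$$

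By Lemma 1 of DasGupta and Lahiri (2012), the distance between the conditional normal laws is

$$4\Phi\big(\sqrt{G_0}\,\|\hat b-b\|/2\big)-2\le2\min\big(1,\sqrt{G_0}\,\|\hat b-b\|\big).$$

Given $G_0,\dots,G_n$, the vector $\hat b-b$ is $N_{p-1}(0,I/\Sigma)$. By Jensen's inequality,

$$E\rho^{(2)}\le2E\min\big(1,\sqrt{pG_0/\Sigma}\big).$$

Exchangeability gives $P(G_0>\Sigma)\le1/(n+1)$. The density of $\log G_0$ is at most $\sup_{z>0}z^\nu e^{-z}/\Gamma(\nu)\le\nu$, because

$$z^\nu e^{-z}\le\int_z^\infty s^\nu e^{-s}ds\le\Gamma(\nu+1).$$

By independence, the density of $\log(G_0/\Sigma)$ has the same bound. Thus

$$E\rho^{(2)}\le\frac2{n+1}+2\nu\int_{-\infty}^0\min(1,\sqrt p\,e^{s/2})\,ds=\frac2{n+1}+2\nu(2+\log p). \tag{4.2}$$

Adding (4.1) and (4.2) proves the main bound, and (a) follows. Part (b) follows because $2(4+\log p)\le5p$ for $p\ge2$. □

**Remarks.** For small $\nu$, the $G_i$ differ by many orders of magnitude. The largest one determines $b$ well enough to predict any observation whose $G$ is much smaller, and a new observation is the largest with probability $1/(n+1)$. This explains both the rate $1/n$ and the weak dependence on $p$.

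The families in part (b) do not depend on $n$. For each fixed $p$, the $n^{-1/2}$ asymptotics of DasGupta and Lahiri take over once $n$ is large enough. Theorem 4.1 shows that neither that rate nor the threshold $p\asymp n$ is a lower bound uniformly over regular exponential families.
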